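# Amplification by shuffling for private learning with correlated noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider private training in which the data are shuffled and cut into batches of fixed size, and the batch gradients are published with correlated Gaussian noise. Shuffling ought to improve privacy. To our knowledge, this has been proved only for the binary tree mechanism, and only for gradients fixed in advance, which excludes learning.

We prove amplification by shuffling for every matrix mechanism, with adaptive gradients, any batch size and any number of epochs. The bound is in terms of balls-in-bins sampling. For nonnegative strategy matrices it determines $\varepsilon$ within a factor 2 under replacement and a factor 3 under zero-out adjacency, up to a rescaling of $\delta$. Both factors are optimal.

In a high-privacy regime we also find the exact leading constant. One shuffled pass of the binary tree needs $\sqrt2$ times the noise of a single Gaussian query, however long the pass is. The earlier, nonadaptive bound had a factor of order $\sqrt{\log\log(1/\delta)}$ in place of $\sqrt2$. The formula further shows that reusing one order in all epochs can triple the privacy loss.

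The proofs compare both neighboring runs with a shuffle of the pooled data, and then linearize the likelihood ratios by a chaos-type expansion that remains valid under adaptivity.

## 1. Introduction

Consider a training run that makes $k$ passes (epochs) over a data set $D$ of $N$ examples. In each epoch the examples are placed in slots $1,\dots,N$, and consecutive slots are cut into $n$ batches of equal size. At step $t$, $1\le t\le m=nk$, the learner forms
$$X_t=\sum_{o\in\text{batch }t}g_t(o),\qquad \|g_t(o)\|\le1,\tag{1.1}$$
where the clipped gradients lie in a Euclidean space of any dimension. It publishes
$$y_r=\sum_{t=1}^mC_{rt}X_t+z_r,\qquad z_r\overset{\text{i.i.d.}}{\sim}N(0,I),\quad 1\le r\le R.\tag{1.2}$$
The noise level is absorbed into the *strategy matrix* $C\ne0$. This is the matrix mechanism behind DP-FTRL [7, 17], and $C=I/\sigma$ gives DP-SGD.

Such runs have three features.

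- *The noise is correlated.* For invertible $C$, publishing $y$ amounts to publishing $X+C^{-1}z$, whose noise has precision matrix $C'C$.
- *The gradients are adaptive.* There are integers $0=r_1\le\dots\le r_m\le R$ such that $y_1,\dots,y_{r_t}$ appear before step $t$. Thus $C_{rt}=0$ for $r\le r_t$, and $g_t$ may depend on these rows in any measurable way.
- *The batches come from a shuffle.* Under *reshuffling*, each epoch has an independent uniform order. Under a *single shuffle*, one uniform order serves all epochs.

Neighboring data sets $D$ and $D'$ differ in one example, the *target*, which is $a$ in $D$ and $a'$ in $D'$. Under replacement, $a'$ is arbitrary and we set $\Delta=2$. Under zero-out adjacency, $g_t(a')=0$ and we set $\Delta=1$. In both cases $\|g_t(a')\|\le\Delta-1$.

**Definition 1.1.** Laws $P$ and $Q$ are *$(\varepsilon,\delta)$-close* if $P(A)\le e^\varepsilon Q(A)+\delta$ and $Q(A)\le e^\varepsilon P(A)+\delta$ for all events $A$. The run is *$(\varepsilon,\delta)$-private* if the laws $\mathcal M(D)$ and $\mathcal M(D')$ of $y$ are $(\varepsilon,\delta)$-close for all neighbors and all adaptive gradients. The least such $\varepsilon\ge0$ is denoted by $\varepsilon^*(\delta)$.

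### 1.1. Amplification by shuffling and its challenges

The classical shuffling theorems [11, 14] require each output to depend on one example and on earlier outputs. Two obstacles arise in (1.2).

- One batch enters many rows, so the noise protecting it is shared with other batches.
- The positions of the examples are dependent. Under independent sampling one may reveal where all other examples are. After a shuffle, this would reveal where the target is.

Choquette-Choo, Ganesh, Steinke and Thakurta [3] obtained amplification by shuffling for the binary tree with nonadaptive gradients. Later work [4], citing the second obstacle, replaced shuffling by balls-in-bins sampling. Whether shuffling amplifies correlated noise in adaptive training, and by how much, is the problem we address.

### 1.2. Shuffling is comparable to balls-in-bins sampling

Let $x\in\{0,1\}^m$ be the *pattern* of steps that use the target. It selects one uniform batch in each epoch. The choices are independent under reshuffling and identical under a single shuffle. Write $|C|$ for the entrywise absolute value, and introduce the Gaussian mixtures
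$$P_c=E_x\,N(c|C|x,\ I_R),\qquad c=0,1,2.\tag{1.3}$$
The pair $(P_1,P_0)$ governs balls-in-bins sampling, where examples draw their patterns independently [4]. The pair $(P_2,P_0)$ is the same at half the noise. The next theorem is proved in Section 2.

**Theorem 1.1.** *Fix any $C$, $N$, $n$, $k$ and either shuffling scheme.*

*(a) Suppose $P_\Delta$ is $(\varepsilon_1,\delta)$-close to $P_0$ and $P_2$ is $(\varepsilon_2,\delta)$-close to $P_0$. Then the run is $\big(\varepsilon_1+\varepsilon_2,\ (1+e^{\max\{\varepsilon_1,\varepsilon_2\}})\delta\big)$-private.*

*(b) Suppose $C\ge0$ entrywise and the run is $(\varepsilon,\delta)$-private. Then $P_\Delta$ is $(\varepsilon,\delta)$-close to $P_0$. If $\Delta=1$, then also $P_2$ is $(2\varepsilon,(1+e^\varepsilon)\delta)$-close to $P_0$.*

Hence, for $C\ge0$, part (a) overstates $\varepsilon$ by at most the factor $(\Delta+2)/\Delta$, and overstates $\delta$ by a factor that depends only on $\varepsilon$. For a single shuffle, its hypotheses can be checked with existing accountants [4, 19]. We now ask where the truth lies between the two bounds.

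### 1.3. An innovated attack

Take $C\ge0$ and a single shuffle. Let all other examples be copies of one example $o$, and use scalar gradients with $g_t(a)=1$ and $g_t(a')=1-\Delta$. Only $g_t(o)$ remains to be chosen.

Before step $t$, the attacker asks whether the target looks like $a$ or like $a'$, supposing that it sits in the coming batch. Let $x^t$ be the unique pattern containing $t$. For $r\le r_t$, let $\hat y^t_r$ be the noiseless output that the gradients chosen so far would produce if the target followed $x^t$ with the midway gradient $1-\Delta/2$. Set
$$G_t=\sum_{r\le r_t}(Cx^t)_r\,(y_r-\hat y^t_r),\qquad g_t(o)=-\operatorname{sgn}(G_t).\tag{1.4}$$
In gradient coordinates, $G_t$ applies the precision matrix of the past noise to the residuals and sums along $x^t$. This is the innovated transform of Hall and Jin [16]. Using its signs as weights on later data is the clipping rule of Fan, Jin and Yao [13], with threshold zero. Under reshuffling, we simply take $g_t(o)=0$.

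For general $C$, define
$$\tau_t^2=\sum_{r\le r_t}(|C|x^t)_r^2\quad\text{(single shuffle)},\qquad \tau_t=0\quad\text{(reshuffling)}.$$
If the target does follow $x^t$, then $G_t\sim N(\pm\Delta\tau_t^2/2,\tau_t^2)$ under $a$ and $a'$, respectively. So $\operatorname{sgn}(G_t)$ has mean $\pm\Psi(\Delta\tau_t/2)$, where $\Psi(s)=P(|N(0,1)|\le s)$. The target displaces one copy of $o$, and it is in this batch with probability $1/n$. This leads to the quantities
$$\omega_t=\frac{\Delta+2\Psi(\Delta\tau_t/2)}{n},\qquad \mu=\big\|\,|C|\,\omega\,\big\|.\tag{1.5}$$
The calculation suggests that the run behaves like one Gaussian query of sensitivity $\mu$. Sections 1.5 and 1.6 confirm this, and show that no other data set or rule does better to first order.

### 1.4. The Gaussian regime

Fix $\delta\le1/e$ and put $L=\log(1/\delta)$. For two patterns, define the *overlap* $W(x,x')=\langle|C|x,|C|x'\rangle$. Let
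$$\kappa^2=\max_x\ \sup_{d=1,2,\dots}\frac{\big(E_{x'}W(x,x')^d\big)^{1/d}}{d\min\{d,L\}},\qquad \gamma=\kappa\sqrt L.\tag{1.6}$$
Taking $d=1$ gives $\mu\le4\sqrt{EW}\le4\kappa$. The squared sensitivity without shuffling, which is of order $W(x,x)$, can be large while $\gamma$ is small.

**Definition 1.2.** A sequence of runs is in the *Gaussian regime* if $\gamma\to0$, $\log(1/\gamma)=o(L)$, $\kappa=O(\mu)$ and $k=o(N)$.

Below, $c_0>0$ and $K$ are absolute constants, and $\bar\Phi$ is the standard normal survival function.

### 1.5. Lower bound

The following theorem, proved in Section 3.3, measures the attack.

**Theorem 1.2.** *Suppose $C\ge0$ and $\sqrt{8\delta}\le\gamma\le c_0$. Under either shuffling scheme,*
$$\varepsilon^*(\delta)\ge\mu\,\bar\Phi^{-1}(4\delta/\gamma^2)-K\gamma^2.$$

### 1.6. The innovated attack is optimal

The matching guarantee covers all data sets, all dimensions and all adaptive rules. It is also proved in Section 3.3.

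**Theorem 1.3.** *Let $C$ have entries of any sign, and suppose $\gamma\le c_0$. Under either shuffling scheme,*
$$\varepsilon^*(\delta)\le\mu\sqrt{2L}+K\gamma\big(\gamma+\min\{1,\sqrt{k/N}\}\big).$$

In the Gaussian regime, $\bar\Phi^{-1}(4\delta/\gamma^2)\sim\sqrt{2L}$ and both error terms are $o(\mu\sqrt L)$. This gives the exact constant.

**Corollary 1.1.** *In the Gaussian regime with $C\ge0$, we have $\varepsilon^*(\delta)\sim\mu\sqrt{2\log(1/\delta)}$.*

### 1.7. Trees, square roots and the cost of reusing an order

Let $n=2^h$, and build a binary tree over the steps of each epoch. A node of depth $\ell$ gives a row with entries $\sqrt{\lambda_\ell}/\sigma$ on the steps below it, published once those steps are complete. We allow any weights with $1\le\lambda_\ell\le\min\{\ell+1,L\}$. The usual tree has $\lambda_\ell=1$. Put
$$S=\sum_{\ell=0}^h2^{-\ell}\lambda_\ell,\qquad \Gamma=\frac{k}{\sigma^2}\sum_{\ell=0}^h\lambda_\ell.$$
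The square-root mechanism [15] has $R=m$, $r_t=t-1$ and $C_{rt}=\sigma^{-1}4^{-(r-t)}\binom{2(r-t)}{r-t}$ for $r\ge t$. The next two corollaries are proved in Section 4.

**Corollary 1.2.** *(a) For all $N$, $n$, $k$, $\varepsilon\le1$ and $\delta\le1/e$, under either scheme, the tree is $(\varepsilon,\delta)$-private when $\sigma\ge K\sqrt{kL}/\varepsilon$. The square-root mechanism is $(\varepsilon,\delta)$-private when $\sigma\ge Kk\sqrt L/\varepsilon$.*

*(b) Let $\eta=\sqrt{kL}/\sigma$. Suppose $\eta\to0$, $\log(1/\eta)=o(L)$ and $k=o(N)$. Under reshuffling the tree has $\varepsilon^*(\delta)\sim\Delta\sqrt{2S}\,\eta$. Under a single shuffle this is multiplied by*
$$\varrho=\bigg[\frac1k\sum_{j=0}^{k-1}\Big(1+\frac2\Delta\,\Psi\big(\tfrac\Delta2\sqrt{\Gamma j/k}\big)\Big)^2\bigg]^{1/2}.$$

*(c) Under the same conditions with $\eta=k\sqrt L/\sigma$, and with $m\to\infty$, the reshuffled square-root mechanism has $\varepsilon^*(\delta)\sim2\Delta\eta/\sqrt\pi$.*

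The factor $\varrho$ has two limiting phases.

- *Reuse is free.* If $\Gamma\to0$, then $\varrho\to1$. Under the conditions of (b), this always holds for the usual tree with $\delta\le1/n$.
- *Reuse has full cost.* If $\Gamma\to\infty$ and $k\to\infty$, then $\varrho\to(\Delta+2)/\Delta$, which is 3 under zero-out adjacency.

For $\lambda_\ell=\min\{\ell+1,L\}$ and $L\asymp\log n$, we have $\Gamma\asymp\varepsilon^*(\delta)^2\log n$. The transition then occurs at $\varepsilon\asymp(\log n)^{-1/2}$. The second phase also shows that the gap in Theorem 1.1 cannot be narrowed.

**Corollary 1.3.** *There are two sequences of shuffled runs with $C\ge0$, $\delta=N^{-2}$ and identical laws $P_0,P_1,P_2$, such that the ratio of their values of $\varepsilon^*(\delta)$ tends to $(\Delta+2)/\Delta$.*

### 1.8. Comparison with works on shuffling

The closest result is that of [3]. Write $\sigma_0=\sqrt{2L}/\varepsilon$ for the usual noise level of one Gaussian query. For one pass of the usual tree under zero-out adjacency, they show that
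$$\sigma=\sigma_0\cdot O\big(\min\{\sqrt{\log n},\sqrt{\log L}\}\big)$$
suffices for nonadaptive gradients. Corollary 1.2 allows adaptive gradients and replaces the factor by a constant. In the Gaussian regime that constant is $\sqrt S=\sqrt{2-1/n}$.

Weights give a further gain. For $k=1$, a prefix sum uses at most one node of each depth, so its variance is at most $\sigma^2\sum_\ell\lambda_\ell^{-1}$. With $\delta=1/n$ and $\lambda_\ell=\min\{\ell+1,L\}$, this is $O(\varepsilon^{-2}\log n\log\log n)$. The bound in [3] gives $O(\varepsilon^{-2}\log^2n\log\log n)$.

For local randomizers, Erlingsson et al. [11] and Balle et al. [1] reduce a shuffle to one random swap or replacement. Lemma 2.1 belongs to this family. A swap also alters one known slot, and under correlated noise that slot may be measured accurately. Pooling the two data sets removes the known slot.

For independent noise, lower bounds under shuffling appear in [5, 6, 12]. The choice $g_t(o)=-1$ in the proof of Theorem 1.1(b) is due to Chua et al. [5]. Rule (1.4) chooses that sign adaptively.

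### 1.9. Comparison with works on sampling

Amplification for matrix mechanisms is known under Poisson sampling [2, 3], balls-in-bins sampling and random allocation [4, 18, 19], and minimum-separation sampling [8]. These schemes place the examples independently. Dong and Özgür [9] compare sampling schemes for DP-SGD by expanding the privacy loss as the noise tends to infinity. Our expansion must allow $W(x,x)$ to be large, and this is where the term $\Psi$ in (1.5) matters.

### 1.10. Summary and possible extensions

Shuffling amplifies adaptive matrix mechanisms essentially as balls-in-bins sampling does at half the noise. In the Gaussian regime, its effect is given by (1.5).

Three things are left open. Outside that regime, we determine $\varepsilon^*$ only up to the factors in Theorem 1.1. For matrices with negative entries, we prove only upper bounds. Finally, $c_0$ and $K$ are not optimized, so numerical accounting should use Theorem 1.1.

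### 1.11. Content

Section 2 introduces the pooled shuffle and proves Theorem 1.1. Section 3 controls the resulting likelihood ratios and ends with the proofs of Theorems 1.2 and 1.3. Section 4 treats the examples.

### 1.12. Notation

The absolute constant $K$ may change from line to line, and $c_0$ is taken sufficiently small. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_p$ for its $L^p$ norm over the noise. We set $\operatorname{sgn}(0)=0$.

## 2. The pooled shuffle

A *filling* $\pi$ assigns an example to each slot of each epoch. Let $X^\pi$ be the resulting batch sums and $p_\pi(y)$ the density of the output.

Add an unused slot $0$ to every epoch. An *address* $\iota=(\iota_1,\dots,\iota_k)$ names one slot per epoch. A random address has coordinates uniform on $\{0,\dots,N\}$, independent under reshuffling and identical under a single shuffle. The symbol $\mathsf E$ denotes an average over addresses only. We write $t\in\iota$ if batch $t$ contains a slot of $\iota$, and put
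$$u_{\iota,r}=\sum_{t\in\iota}|C_{rt}|.$$
Redrawing the zero coordinates uniformly from $\{1,\dots,N\}$, with one common draw under a single shuffle, couples $\iota$ with a random pattern $x$ so that
$$u_\iota\le|C|x\quad\text{entrywise}.\tag{2.1}$$

Let $\pi[\iota\to b]$ be $\pi$ with the slots of $\iota$ overwritten by the example $b$. Given the earlier rows, overwriting shifts the mean of $y_r$ by
$$v^b_{\iota,r}=\sum_{t\in\iota}C_{rt}\,w^b_{\iota,t},\qquad w^b_{\iota,t}=g_t(b)-g_t(o_{\iota,t}),\tag{2.2}$$
where $o_{\iota,t}$ is the displaced example. Hence
$$\|v^a_{\iota,r}\|\le2u_{\iota,r},\qquad \|v^{a'}_{\iota,r}\|\le\Delta u_{\iota,r},\qquad \|v^a_{\iota,r}-v^{a'}_{\iota,r}\|\le\Delta u_{\iota,r}.\tag{2.3}$$

### 2.1. One run with two descriptions

Let $D^+$ consist of $a$, $a'$ and the $N-1$ common examples, all treated as distinct items. The *pooled run* shuffles $D^+$ into the slots $0,\dots,N$ by the given scheme, and then runs (1.2). Denote its filling by $\pi$, its expectation by $E^+$ and its output law by $\mathcal M^+$.

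For $b\in\{a,a'\}$, let $\iota^b$ be the address of $b$. Let $\pi^{-b}$ be obtained by exchanging $b$ with the occupant of slot $0$ in every epoch. Define
$$\Lambda^b=\mathsf E\,p_{\pi^{-b}[\iota\to b]}(y)\big/p_{\pi^{-b}}(y).\tag{2.4}$$

**Lemma 2.1.** *For each $b\in\{a,a'\}$, the filling $\pi^{-b}$ is a shuffle of $D^+\setminus\{b\}$, the address $\iota^b$ is an independent random address, and $\pi=\pi^{-b}[\iota^b\to b]$ on slots $1,\dots,N$. Moreover, for every $\phi\ge0$,*
$$E^+\big[\phi(\pi^{-b},y)/\Lambda^b\big]$$
*equals the mean of $\phi(\text{filling},\text{output})$ in the ordinary run on $D^+\setminus\{b\}$.*

*Proof.* For one permutation, the map $\pi\mapsto(\pi^{-b},\iota^b)$ is a bijection from the $(N+1)!$ arrangements of $D^+$ onto the pairs formed by an order of $D^+\setminus\{b\}$ and a slot. Apply this once under a single shuffle, and in every epoch under reshuffling. It follows that, given $\pi^{-b}$, the pooled output has density $\Lambda^bp_{\pi^{-b}}$. This gives the last claim. ∎

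Thus $\mathcal M^+$ is a random overwrite of $\mathcal M(D)$, and it is also a random overwrite of $\mathcal M(D')$.

### 2.2. Proof of Theorem 1.1

We use the following consequence of [3, Lemma 4.5], which is restated in [4, Lemma 3.3].

**Lemma 2.2.** *Let $i$ be a random index with finitely many values, and let $u_i\in[0,\infty)^R$. Under $Q$, let $y_1,\dots,y_R$ be independent standard Gaussian vectors. Under $P$, given $i$ and the past, let $y_r\sim N(v_{i,r}(y_1,\dots,y_{r-1}),I)$, where $\|v_{i,r}\|\le u_{i,r}$. If $E_iN(u_i,I_R)$ and $N(0,I_R)$ are $(\varepsilon,\delta)$-close, then so are $P$ and $Q$.*

Consider (a). Fix $\pi^{-b}$, and subtract $(CX^{\pi^{-b}})_r$ from each $y_r$. The subtracted term depends only on earlier rows, so this map is a bijection that preserves the past. It turns the ordinary run into pure noise, and the pooled run into a mixture of the shifts (2.2).

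Apply Lemma 2.2 with the index $(\iota,x)$, using (2.1) and (2.3), and then average over $\pi^{-b}$. With $b=a'$, we find that $\mathcal M^+$ is $(\varepsilon_1,\delta)$-close to $\mathcal M(D)$. With $b=a$, it is $(\varepsilon_2,\delta)$-close to $\mathcal M(D')$. Therefore
$$\mathcal M(D)(A)\le e^{\varepsilon_1}\mathcal M^+(A)+\delta\le e^{\varepsilon_1+\varepsilon_2}\mathcal M(D')(A)+(1+e^{\varepsilon_1})\delta,$$
and the other direction is symmetric.

Consider (b). Use constant scalar gradients with $g_t(a)=1$ and $g_t(a')=1-\Delta$. If all other gradients equal $1-\Delta$, the two outputs have laws $P_\Delta$ and $P_0$, up to a common translation. If $\Delta=1$ and all other gradients equal $-1$, the laws are $P_2$ and $P_1$. Chaining these two pairs gives the last claim. ∎

## 3. Stochastic control of the likelihood ratios

Throughout this section, $\gamma\le c_0$. Write $z_r=B(r)-B(r-1)$ for a standard Brownian motion $B$. An array indexed by $r$ is read as a step function of $s\in(0,R]$ through $r=\lceil s\rceil$. We write $C(s,t)$, $u_\iota(s)$ and so on.

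Addresses are drawn as in Section 2, or in the same way from $\{1,\dots,N\}$. For independent addresses $\iota$ and $\iota'$, put $W_s=\int_0^su_\iota u_{\iota'}$ and $W=W_R$. By (1.6), (2.1) and $d!\ge(d/e)^d$, every fixed $\iota$ satisfies
$$\mathsf E_{\iota'}\frac{(4W)^d}{d!}\le\beta_d^2,\qquad \beta_d=\big(4e\kappa^2\min\{d,L\}\big)^{d/2},\quad\beta_0=1.\tag{3.1}$$

A *family of shifts* consists of adapted step processes with $\|v_\iota(s)\|\le2u_\iota(s)$. Its exponential martingales are
$$M_\iota(s)=\exp\Big(\int_0^s\langle v_\iota,dB\rangle-\frac12\int_0^s\|v_\iota\|^2\Big).$$

### 3.1. Graded bounds

For deterministic shifts, one would expand $\mathsf EM_\iota$ in Wiener chaos and apply hypercontractivity to each degree. The following definition keeps what we need from that expansion when the shifts are adaptive.

**Definition 3.1.** Write $X\preceq(\alpha_0,\alpha_1,\dots)$ if, for every $\eta>0$, there are finitely many nonnegative variables $Q_0,Q_1,\dots$ and $Q'$ such that
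$$\|X\|\le\sum_dQ_d+Q',\qquad \|Q_d\|_p\le p^{d/2}\alpha_d\ \text{ for all }p\ge2,\qquad\|Q'\|_2\le\eta.$$
For a process, the pieces must be progressively measurable and satisfy these bounds at every time.

Such bounds add under finite sums, by Minkowski's inequality.

**Lemma 3.1.** *(a) If $J$ is progressively measurable and $J(s)\preceq(\alpha_d(s))_{d\ge0}$, then $\int_0^sJ\,dB\preceq(0,\alpha'_1,\alpha'_2,\dots)$, where $(\alpha'_{d+1})^2=\int_0^s\alpha_d^2$.*

*(b) Let $j\in\{0,1,2\}$. Suppose $X\preceq(\alpha_d)$, where $\alpha_d=0$ for $d<j$ and $\alpha_d\le A\sqrt{d+1}\,\beta_d$ otherwise. Then $\|X\|\le KA\gamma^j$ with probability at least $1-\delta/400$.*

*Proof.* For $p\ge2$, Itô's formula and Hölder's inequality give Zakai's inequality [20], in any dimension:
$$\Big\|\int_0^sJ\,dB\Big\|_p^2\le(p-1)\int_0^s\|J(s')\|_p^2\,ds'.$$
Split $J=\sum_dJ_d+J'$ in proportion to the pieces, so that $\|J_d\|\le Q_d$ and $\|J'\|\le Q'$. Applying the inequality to each part proves (a).

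For (b), note that $Q_0\le\alpha_0$ almost surely. For $d\ge1$, take $p=2(1+L/d)$, so that $p\min\{d,L\}\le4L$. By Markov's inequality, outside an event of probability $e^{-3dp}=e^{-6(d+L)}$,
$$Q_d\le e^{3d}p^{d/2}\alpha_d\le A\sqrt{d+1}\,(16e^7\gamma^2)^{d/2}.$$
These probabilities sum to at most $\delta/400$. Sum the bounds over $d\ge j$, and let $\eta\to0$. ∎

We write $X=O_*(A)$ when $\|X\|\le KA$ outside exceptional events supplied by Lemma 3.1(b). Each proof below uses fewer than 50 such events, so their union has probability at most $\delta/8$.

For deterministic weights $f_\iota\ge0$, put
$$\alpha_d[f]^2=\mathsf E\big[f_\iota f_{\iota'}(4W)^d\big]/d!.$$

**Lemma 3.2.** *For every family of shifts, $\mathsf E[f_\iota M_\iota(s)]\preceq(\alpha_d[f])_{d\ge0}$. If $J$ is progressively measurable and $\|J(s)\|\le2\mathsf E[f_\iota u_\iota(s)M_\iota(s)]$, then*
$$\int_0^sJ\,dB\preceq(0,\alpha_1[f],\alpha_2[f],\dots).\tag{3.2}$$
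*In particular, the bound (3.2) holds for $\mathsf E[f_\iota(M_\iota(s)-1)]$. With $A^2=\mathsf Ef_\iota^2$, we have*
$$\mathsf E[f_\iota M_\iota(R)]=O_*(A),\qquad \mathsf E[f_\iota(M_\iota(R)-1)]=O_*(A\gamma).\tag{3.3}$$

*Proof.* Let $T_f(s)=\mathsf E[f_\iota M_\iota(s)]$, and define $\alpha_d[f,s]$ with $W_s$ in place of $W$. We have
$$T_f(s)=\mathsf Ef_\iota+\int_0^s\big\langle\mathsf E[f_\iota M_\iota v_\iota],dB\big\rangle,$$
and the integrand at time $s'$ has norm at most $T_{2fu(s')}(s')$. Also,
$$\alpha_0[f,s]=\mathsf Ef_\iota,\qquad\int_0^s\alpha_d[2fu(s'),s']^2\,ds'=\alpha_{d+1}[f,s]^2.\tag{3.4}$$

Start from the trivial decomposition $Q'=T_f$, and apply the splitting in Lemma 3.1(a) repeatedly. Since $u$ is a step function, only finitely many weights occur at each stage. After $j$ stages, (3.4) gives pieces with bounds $\alpha_d[f,s]$ for $d<j$. The remainder satisfies
$$\|Q'(s)\|_2^2\le\max_\iota\|M_\iota(R)\|_2^2\ (\max f)^2\ \frac{(4s\max u^2)^j}{j!},$$
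which tends to zero uniformly in $s$ as $j\to\infty$. So $T_f(s)\preceq(\alpha_d[f,s])_{d\ge0}$. One more application of Lemma 3.1(a) and (3.4) gives (3.2).Finally, $f_\iota f_{\iota'}\le(f_\iota^2+f_{\iota'}^2)/2$ and (3.1) give $\alpha_d[f]\le A\beta_d$. Now (3.3) follows from Lemma 3.1(b). ∎

Let $\bar u(s)=\mathsf Eu_\iota(s)$. Call a progressively measurable process $e$ *negligible* if
$$e(s)\preceq K\,(0,\rho_1(s),\rho_2(s),\dots),\qquad \rho_d(s)=\alpha_d[u(s)]+\bar u(s)\,\alpha_d[1].$$

**Lemma 3.3.** *If $e$ is negligible, then $\int_0^R\langle e,dB\rangle=O_*(\gamma^2)$.*

*Proof.* We have $\int_0^R\bar u^2=\mathsf EW$ and $\mathsf EW\cdot\mathsf EW^d\le\mathsf EW^{d+1}$. Hence
$$\int_0^R\rho_d^2\le\frac{\mathsf E(4W)^{d+1}}{d!}\le(d+1)\beta_{d+1}^2.$$
Apply both parts of Lemma 3.1, with $j=2$. ∎

### 3.2. Linearization

The next lemma identifies the first-order difference between inserting $a$ and inserting $a'$.

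**Lemma 3.4.** *Fix any filling $\pi$, and generate $y$ from it. Let $M^b_\iota$ be the martingales of the shifts (2.2), and put $\tilde\Lambda^b=\mathsf EM^b_\iota(R)$.*

*(a) There is a progressively measurable process $H_1$ with $\int_0^R\|H_1\|^2\le\mu^2$ such that*
$$\tilde\Lambda^a-\tilde\Lambda^{a'}=\int_0^R\langle H_1,dB\rangle+O_*(\gamma^2).$$

*(b) Suppose that $C\ge0$, that addresses avoid slot $0$, that every slot holds $o$, and that the gradients are those of Section 1.3. Then we may take $H_1=C\omega$.*

*Proof.* The difference equals $\int_0^R\langle H,dB\rangle$, where
$$H(s)=\mathsf E\sum_{t\in\iota}C(s,t)\big[M^a_\iota(s)w^a_{\iota,t}-M^{a'}_\iota(s)w^{a'}_{\iota,t}\big].$$
Let $H^\circ(s)$ be the same expression with $M^b_\iota(r_t)$ in place of $M^b_\iota(s)$. Each martingale is thus frozen at the time when $g_t$ is chosen. Recall that $C(s,t)\ne0$ implies $s>r_t$.

*Freezing is negligible.* Fix the row $\lceil s\rceil$. Then $H(s)-H^\circ(s)$ is the difference, for $b=a$ and $b=a'$, of two Itô integrals over $s'\le s$ with integrands
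$$\mathsf E\sum_{t\in\iota}C(s,t)\,1\{s'>r_t\}\,M^b_\iota(s')\,w^b_{\iota,t}\,v^b_\iota(s')^{\top}.$$
These are adapted, because $w^b_{\iota,t}$ is known at time $r_t$. Their norms are at most $4\mathsf E[u_\iota(s)u_\iota(s')M^b_\iota(s')]$. By (3.2) with $f=2u(s)$, the process $H-H^\circ$ is negligible.

*Reshuffling.* Let $t\in\iota$ lie in epoch $j$. Then $M^b_\iota(r_t)$ depends on the address only through $\iota_1,\dots,\iota_{j-1}$. The event $t\in\iota$ and the vector $w^b_{\iota,t}$ depend on it only through $\iota_j$.

By independence, we may therefore replace $M^b_\iota(r_t)$ in $H^\circ$ by $T^b_j(r_t)$. Here $T^b_j$ is the average exponential martingale of the shifts restricted to the epochs before $j$. These restricted shifts again form a family, so Lemma 3.2 gives
$$T^b_j(r_t)-1\preceq(0,\alpha_1[1],\alpha_2[1],\dots).$$
The weights $|C(s,t)|\,\mathsf E1\{t\in\iota\}$ sum to $\bar u(s)$. So, up to a negligible process,
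$$H^\circ(s)=\mathsf E\sum_{t\in\iota}C(s,t)\big(g_t(a)-g_t(a')\big).$$
Since $\mathsf E1\{t\in\iota\}\le1/n$, this has norm at most $(|C|\omega)(s)$. In case (b), it equals $(C\omega)(s)$.

*Single shuffle.* For $t\in\iota$, with both martingales evaluated at $r_t$,
$$M^a_\iota w^a_{\iota,t}-M^{a'}_\iota w^{a'}_{\iota,t}=M^a_\iota g_t(a)-M^{a'}_\iota g_t(a')-(M^a_\iota-M^{a'}_\iota)\,g_t(o_{\iota,t}).\tag{3.5}$$
This has norm at most $F(M^a_\iota,M^{a'}_\iota,0)$, where for $\xi,\zeta>0$ and $Z\sim N(0,1)$,
$$F(\xi,\zeta,q)=\xi+(\Delta-1)\zeta+E\big|\xi e^{\sqrt qZ-q/2}-\zeta\big|.$$

We bound $F$ by the volatility comparison used in option hedging [10]. For $q>0$, the function is smooth, and it is convex and homogeneous of degree one in $(\xi,\zeta)$. Thus
$$|F_\xi|,|F_\zeta|\le2,\qquad \xi^2F_{\xi\xi}=\zeta^2F_{\zeta\zeta}=-\xi\zeta F_{\xi\zeta}=2F_q\ge0.$$
Let $q(s')=\Delta^2\int_{s'}^{r_t}u_\iota^2$, so that $q(0)=\Delta^2\tau_t^2$. By Itô's formula and (2.3), the process $F(M^a_\iota(s'),M^{a'}_\iota(s'),q(s'))$ has drift
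$$F_q\cdot\big(\|v^a_\iota-v^{a'}_\iota\|^2-\Delta^2u_\iota^2\big)\le0.\tag{3.6}$$
We use this while $q>0$, and extend by continuity to the first zero of $q$. From then until $r_t$, the martingales are constant.

Since $F(1,1,q)=\Delta+2\Psi(\sqrt q/2)$, it follows that
$$F\big(M^a_\iota(r_t),M^{a'}_\iota(r_t),0\big)\le n\omega_t+\int_0^{r_t}\big\langle F_\xi M^a_\iota v^a_\iota+F_\zeta M^{a'}_\iota v^{a'}_\iota,\,dB\big\rangle.\tag{3.7}$$
Multiply by $|C(s,t)|$, sum over $t\in\iota$, and average over $\iota$. The first term contributes at most $(|C|\omega)(s)$. The two Itô integrals have integrands of norm at most $4\mathsf E[u_\iota(s)u_\iota(s')M^b_\iota(s')]$, so they are negligible by (3.2).

In case (b), we have $v^a_\iota-v^{a'}_\iota=\Delta u_\iota$. So (3.6) vanishes and (3.7) is an equality. Also, by (1.4),
$$\log\frac{M^a_\iota(r_t)}{M^{a'}_\iota(r_t)}=\Delta\sum_{r\le r_t}u_{\iota,r}\Big(z_r-\frac{v^a_{\iota,r}+v^{a'}_{\iota,r}}2\Big)=\Delta G_t.$$
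Hence $g_t(o)=-\operatorname{sgn}(M^a_\iota-M^{a'}_\iota)$, and (3.5) equals $F(M^a_\iota,M^{a'}_\iota,0)$. Since now $\mathsf E1\{t\in\iota\}=1/n$, the process $H^\circ-C\omega$ is negligible.

*Conclusion.* Under both schemes, $\|H(s)\|$ exceeds $(|C|\omega)(s)$ by at most a negligible process. Let $H_1(s)$ be the projection of $H(s)$ onto the ball of that radius. Then $H-H_1$ is negligible, and Lemma 3.3 gives (a). In case (b), $H-C\omega$ is negligible, and the same lemma applies. ∎

### 3.3. Proof of Theorems 1.2–1.3

*Theorem 1.2.* Use the data and gradients of Section 1.3. Let $Q$ be the output law when every slot holds $o$, and let addresses avoid slot $0$. The densities of $\mathcal M(D)$ and $\mathcal M(D')$ with respect to $Q$ are exactly $\tilde\Lambda^a$ and $\tilde\Lambda^{a'}$. By (3.3), both equal $1+O_*(\gamma)$. Lemma 3.4(b) then gives
$$\log(\tilde\Lambda^a/\tilde\Lambda^{a'})=\mu Z+O_*(\gamma^2),\qquad Z\sim N(0,1).$$

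Put $z_0=\bar\Phi^{-1}(4\delta/\gamma^2)$. With probability at least $4\delta/\gamma^2-\delta/8\ge3\delta/\gamma^2$, we have $\tilde\Lambda^a\ge0.9$ and $\log(\tilde\Lambda^a/\tilde\Lambda^{a'})\ge\mu z_0-K\gamma^2$. So for $0\le\varepsilon\le\mu z_0-(K+1)\gamma^2$,
$$E_Q\big(\tilde\Lambda^a-e^\varepsilon\tilde\Lambda^{a'}\big)_+\ge0.9\,(1-e^{-\gamma^2})\,\frac{3\delta}{\gamma^2}>\delta.$$
The run is therefore not $(\varepsilon,\delta)$-private. ∎

*Theorem 1.3.* Fix any neighbors and gradients. We work in the pooled run, conditionally on $\pi$, and put $\nu=\min\{1,\sqrt{k/N}\}$.

We first compare $\Lambda^b$ in (2.4) with $\tilde\Lambda^b$ in Lemma 3.4. Let $\hat v_\iota$ be the shifts (2.2) formed from $\pi^{-b}$, and let $\hat M_\iota$ be their martingales, driven by the actual noise $B$. By Lemma 2.1, $y-CX^{\pi^{-b}}=\hat v_{\iota^b}+z$. Hence
$$\Lambda^b=\mathsf E\big[\hat M_\iota(R)e^{\theta_\iota}\big],\qquad \theta_\iota=\int_0^R\langle\hat v_\iota,\hat v_{\iota^b}\rangle,\qquad|\theta_\iota|\le4\langle u_\iota,u_{\iota^b}\rangle.$$

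Let $\mathcal X$ be the set of addresses that share a nonzero slot with $\iota^b$ in some epoch. It has probability at most $\nu^2$, and $\hat v_\iota=v^b_\iota$ outside it. With all martingales evaluated at $R$,
$$\Lambda^b-\tilde\Lambda^b=\mathsf E\big[\hat M_\iota(e^{\theta_\iota}-1)\big]+\mathsf E\big[1_{\mathcal X}(\hat M_\iota-1)\big]-\mathsf E\big[1_{\mathcal X}(M^b_\iota-1)\big].$$
By (3.3), the last two terms are $O_*(\gamma\nu)$.

The first term is at most $\mathsf E[f_\iota\hat M_\iota]$ in absolute value, where $f_\iota=\exp(4\langle u_\iota,u_{\iota^b}\rangle)-1$ is deterministic given $\pi$. By (1.6) and (2.1), the $L^{2j}$ norm over $\iota$ of $\langle u_\iota,u_{\iota^b}\rangle$ is at most $2j\gamma^2$. So
$$(\mathsf Ef_\iota^2)^{1/2}\le\sum_{j\ge1}\frac{(8j\gamma^2)^j}{j!}\le K\gamma^2,$$
and this term is $O_*(\gamma^2)$.

Combine these estimates with (3.3) and Lemma 3.4(a). Outside an event $\mathcal B$ of probability at most $\delta/8$, both $\Lambda^a$ and $\Lambda^{a'}$ are within $K\gamma$ of 1, and
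$$\Big|\log\frac{\Lambda^a}{\Lambda^{a'}}-\int_0^R\langle H_1,dB\rangle\Big|\le K\gamma(\gamma+\nu).\tag{3.8}$$

Let $\varepsilon=\mu\sqrt{2L}+K\gamma(\gamma+\nu)$. By Lemma 2.1, every output event $A$ satisfies
$$\mathcal M(D)(A)-e^\varepsilon\mathcal M(D')(A)\le E^+\Big(\frac1{\Lambda^{a'}}-\frac{e^\varepsilon}{\Lambda^a}\Big)_+.\tag{3.9}$$
Outside $\mathcal B$, the integrand is at most $1/2$. By (3.8), it vanishes there unless $\int\langle H_1,dB\rangle>\mu\sqrt{2L}$. This martingale has quadratic variation at most $\mu^2$, so that event has probability at most $e^{-L}=\delta$. The contribution to (3.9) is at most $\delta/2$.

The contribution of $\mathcal B$ is at most
$$2\cdot\frac\delta8+E^+\big[1\{\Lambda^{a'}<1/2\}/\Lambda^{a'}\big].$$
By Lemma 2.1, the last term is the probability that $\Lambda^{a'}<1/2$ when $y$ is generated from $\pi^{-a'}$. Under that law, $\Lambda^{a'}$ is the average exponential martingale of a family of shifts. By (3.3), the probability is at most $\delta/400$.

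Thus (3.9) is at most $\delta$. Since (3.8) is two-sided, the same argument applies with $D$ and $D'$ exchanged. ∎

## 4. Examples

### 4.1. Binary trees

Fix one leaf of an epoch and draw another uniformly. Let $U$ be the number of nodes that contain both. Then $P(U>\ell)\le2^{-\ell}$, so $(EU^d)^{1/d}\le Kd$. The epoch contributes at most $\sigma^{-2}\min\{U^2,LU\}$ to the overlap. By Minkowski's inequality over the epochs, under either scheme,
$$\frac{kS}{\sigma^2}=EW\le\kappa^2\le\frac{Kk}{\sigma^2}.\tag{4.1}$$
Since $\sqrt{EW}\le\mu\le4\kappa$, we have $\kappa\asymp\mu\asymp\sqrt k/\sigma$.

Theorem 1.3 gives $\varepsilon^*(\delta)\le K\gamma$ whenever $\gamma\le c_0$. With (4.1), this proves Corollary 1.2(a) for trees.

Under a single shuffle, the rows that meet $x^t$ and appear before step $t$ are exactly those of the earlier epochs that meet it. So $\tau_t^2=\Gamma j/k$ throughout epoch $j+1$, and
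$$\mu^2=\frac S{\sigma^2}\sum_{j=0}^{k-1}\Big(\Delta+2\Psi\big(\tfrac\Delta2\sqrt{\Gamma j/k}\big)\Big)^2.$$
Under reshuffling, $\mu^2=\Delta^2kS/\sigma^2$. Corollary 1.1 now gives Corollary 1.2(b).

### 4.2. The square-root mechanism

Put $b_j=4^{-j}\binom{2j}{j}\le(j+1)^{-1/2}$. Splitting the sum at $j=|t-t'|$ gives
$$\sigma^2(C'C)_{tt'}\le\sum_{j<m}b_jb_{j+|t-t'|}\le2+\log\frac m{1+|t-t'|}.$$

Fix $t$, and let $t'$ be uniform in an epoch at distance $i$ from the epoch of $t$. If $i\ge2$, the right side is at most $2+\log(k/(i-1))$. These bounds sum over epochs to at most $Kk$. If $i\le1$, it is at most $2+\log k+V$, where
$$V=\log_+\frac n{1+|t-t'|},\qquad P(V>s)\le2e^{-s}.$$
Summing over the $k$ steps of a pattern gives $(E_{x'}W^d)^{1/d}\le Kk(k+d)/\sigma^2$. So $\kappa\le Kk/\sigma$, which completes Corollary 1.2(a).

Next, $\sum_{j<r}b_j=2rb_r\sim2\sqrt{r/\pi}$. Under reshuffling, as $m\to\infty$,
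$$\mu^2=\frac{\Delta^2}{n^2\sigma^2}\sum_{r=1}^m(2rb_r)^2\sim\frac{2\Delta^2k^2}{\pi\sigma^2}.$$
Corollary 1.1 gives Corollary 1.2(c). ∎

### 4.3. Proof of Corollary 1.3

Let $N=n=2^h\to\infty$, $\delta=n^{-2}$ and $k=\lceil\log n\rceil$. The first run is the tree with $\lambda_\ell=\min\{\ell+1,L\}$ under a single shuffle, with $\sqrt{kL}/\sigma=(\log n)^{-1/4}$. Then $\Gamma\asymp\sqrt{\log n}\to\infty$, and Corollary 1.2(b) gives
$$\varepsilon^*(\delta)\sim(\Delta+2)\sqrt{2L\,EW}.$$

The second run has one epoch and publishes all its rows at the end. Its $n$ columns are the vectors $Cx$, where $x$ ranges over the patterns of the first run. It has the same laws $P_c$, the same overlaps and the same $\kappa$, but every $\tau_t$ is zero. Corollary 1.1 gives
$$\varepsilon^*(\delta)\sim\Delta\sqrt{2L\,EW}.$$
The ratio tends to $(\Delta+2)/\Delta$. ∎
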